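# The Worst-Case Capacity of PAM with Causally Known Interference at High and Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$-PAM with spacing $\Delta$ and peak amplitude $A$ over an AWGN channel with noise variance $\sigma^2$ and i.i.d. discrete interference that the transmitter knows causally. Without noise, no interference can lower the capacity below $\log_2M$ bits. We ask what the worst interference, with any number of levels, does when noise is present. At every SNR, the worst-case capacity is shown to be the supremum of the rates of precoders that divide the line into cells and push the interference toward one target in each cell. If $\Delta\ge4\sigma$, or if $A/\sigma$ is below an absolute constant, equal cells with centered targets are optimal. The worst-case capacity is then exactly the maximum of an explicit function of the cell length. For fixed $M$, the worst interference costs asymptotically $2.606\,\sigma/\Delta$ bits at high SNR and $5.25$ dB at low SNR. The optimality of equal cells between the two ranges is left open.

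## I. Introduction

Interference that the transmitter knows in advance need not reduce capacity. Costa [1] proved this for the power-constrained additive white Gaussian noise (AWGN) channel with Gaussian interference. If each interference symbol is revealed only when it acts, the problem falls under Shannon's theorem [2]. The capacity is then

$$C=\max I(T;Y),\tag{1}$$

where the *strategy* $T$ is a random function from interference symbols to channel inputs, chosen independently of the interference. Erez, Shamai and Zamir [3] applied (1) to the worst interference under a power constraint. They reduced the problem to finding one strategy of least output entropy, and showed that an inflated lattice strategy is optimal in the limit of high SNR.

Farmanbar and Khandani [4] studied a fixed constellation with discrete interference. They proved that, without noise, $M$ equally spaced points carry $\log_2M$ bits whatever the interference alphabet. With noise, they optimize the precoder for one interference distribution at a time, under a uniformity constraint. Their longer paper [5] solves that optimization in certain convex and concave cases. Du, Larsson and Skoglund [6] design a modulator for binary signaling with binary interference.

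We ask what becomes of the guarantee of [4] in the presence of noise: *what rate does an equally spaced constellation guarantee against every discrete interference, and which precoder attains it?* To our knowledge, this rate has not been determined for any such constellation at any finite SNR. We find the form of the optimal precoders at every SNR. We also find the exact rate when the spacing is at least four noise standard deviations, and when the peak SNR is sufficiently small.

The reduction to one strategy follows [3], and the idea of concentrating the interference on a grid goes back to Willems [7]. Our contribution is the converse. It uses a zero-counting argument from oscillation theory [8], [9]. It also borrows a plan from one-dimensional crystallization problems [10]: first bound the gaps of an optimal configuration from below, then use convexity.

Section II gives the model and the precoders, and section III gives an upper bound. Section IV shows that the bound is tight at every SNR. Sections V and VI evaluate it at high and low SNR. Section VII concludes the paper.

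## II. The Channel Model

The channel is

$$Y=X+S+N,\qquad X\in\mathcal X=\{-A,-A+\Delta,\dots,A\},$$

where $|\mathcal X|=M\ge2$. We put $\beta=M-1$, so that $2A=\beta\Delta$. We scale the channel so that $N$ is standard normal, with density $\phi$ and tail function $\bar\Phi$. We write $\phi_2=\phi*\phi$. Rates are in nats.

The interference $S$ is i.i.d., has a finite alphabet, and is known causally at the encoder. Let $C(S)$ be the capacity (1). The *worst-case capacity* is

$$C^*=\inf_S C(S),$$

where the infimum is over all finitely supported distributions on $\mathbb R$.

### A. Cell Precoders

Take points $\dots<a_0<a_1<\dots$ with $a_{i+2m}=a_i+P$ whose *gaps* $\ell_i=a_{i+1}-a_i$ are at least $M\Delta/2$. For $s$ in the cell $[a_{2j-1},a_{2j+1})$, let $t(s)$ be the element of $\mathcal X$ that brings $s+t(s)$ nearest to the target $a_{2j}$. We call $t$ a *cell precoder*.

The map $s\mapsto s+t(s)$ carries Lebesgue measure to a periodic density $\rho$ with three values:

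- $\rho=M$ on a *peak* of length $\Delta$ centered at each target;
- $\rho=0$ on a *hole* of length $2A$ centered at each cell boundary;
- $\rho=1$ on the *shelves* between them, which have lengths $\ell_i-M\Delta/2$.

Peaks and holes are both called *pulses*. Define

$$U=\phi*\rho,\qquad F=\int_0^PU\ln U\,dy.\tag{2}$$

Let $\Theta$ be uniform on $[0,P)$ and send $X=t(S-\Theta)$. Then $(Y-\Theta)\bmod P$ has density $U/P$. Hence, for every interference distribution,

$$C(S)\ge I(\Theta;Y)\ge\ln P-h\big((Y-\Theta)\bmod P\big)=F/P.\tag{3}$$

We call $F/P$ the rate of the precoder.

### B. Equal Cells

If all gaps equal $L/2$, where $L\ge M\Delta$, the rate is

$$R(L)=\frac1L\int_0^LU_L\ln U_L\,dy,\tag{4}$$

with

$$U_L(y)=1+\sum_{n\in\mathbb Z}\Big[\beta\Pr\{|y+N-nL|\le\tfrac\Delta2\}-\Pr\{|y+N-(n+\tfrac12)L|\le A\}\Big].$$

Jensen's inequality gives $R(L)\le(M\Delta/L)\ln M$, so the continuous function $R$ attains its maximum.

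The choice $L=M\Delta$ is modulo (Tomlinson–Harashima) precoding, rounded to $\mathcal X$. It never maximizes $R$. Indeed, to first order in $L-M\Delta$, the shelves have the same effect on $U$ as widening each peak to $L/M$. This dilates the whole profile and is equivalent to lowering the noise. De Bruijn's identity then gives $R'(M\Delta)=(M\Delta)^{-2}\int_0^{M\Delta}U'^2/U>0$.

We will use the following observation twice.

**Lemma 1.** *Suppose that $F$ is a concave function of the $2m$ gaps on the set $\{\ell_i\ge\ell_*,\ \sum\ell_i=P\}$, where $\ell_*\ge M\Delta/2$. Then $F/P\le R(P/m)$ on this set.*

*Proof.* Shifting the gap sequence by two places, or reflecting it about a target, preserves $F$. These operations act transitively on the gaps, so the average of an orbit is the constant gap vector. ∎

## III. A Bound on the Worst-Case Capacity

Let $\mathcal W_P$ be the set of $P$-periodic Lipschitz functions $w$ with

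$$|w|\le A,\qquad-1\le w'\le\beta.$$

Define $U$ and $F(w)$ by (2) with $\rho=1+w'$. Since $U=1+\phi'*w$, the functional $F$ is convex and continuous on the compact set $\mathcal W_P$. Let $F_P$ be its maximum.

**Lemma 2.** $C^*\le\liminf_{P\to\infty}F_P/P$.

*Proof.* Let $Q=\lceil P^2\rceil$, and let $S$ be uniform on the $Q$ points $jP/Q$, $0\le j<Q$. Let $Z$ be an independent variable, uniform on $[0,P/Q)$.

Extend a strategy $t$ so that it is $P$-periodic and constant on each interval $[jP/Q,(j+1)P/Q)$. Put

$$w(y)=\int\big(\mathbf 1\{s+t(s)\le y\}-\mathbf 1\{s\le y\}\big)\,ds.$$

Then $|w|\le A$, and $1+w'(y)=\#\{x\in\mathcal X:t(y-x)=x\}$ lies in $[0,M]$. Thus $w\in\mathcal W_P$.

Given $T=t$, the variable $(Y+Z)\bmod P$ has density $U/P$. Reduction modulo $P$ cannot increase differential entropy, so

$$h(Y+Z\mid T=t)\ge\ln P-F_P/P.$$

Also,

$$h(Y+Z\mid T=t)-h(Y\mid T=t)=I(Z;Y+Z\mid T=t)\le I(Z;N+Z)=o(1).$$

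Finally, $h(Y)\le\ln P+o(1)$, uniformly over the distribution of $T$. To see this, bound $h(Y)$ by the cross-entropy with the density proportional to $\exp(-\frac12\operatorname{dist}(y,[-\sqrt P,P+\sqrt P])^2)$. Together these bounds give $C(S)\le F_P/P+o(1)$. ∎

## IV. The Structure of Optimal Precoding

Cell precoders correspond to those $w\in\mathcal W_P$ that travel between $-A$ and $A$ at the extreme slopes and never turn back early. We will show that a maximizer turns back early at most three times per period. The proof counts the directions in which $F$ increases to second order.

### A. The Second Variation

Let $\rho$ be a nonnegative periodic step function with jumps $c_1,\dots,c_n\ne0$ at the points $z_1<\dots<z_n$ of one period. Define

$$k(z,z')=\int_{\mathbb R}\frac{\phi(y-z)\phi(y-z')}{U(y)}\,dy,\qquad K(z,z')=\sum_{j\in\mathbb Z}k(z,z'+jP).$$

The matrix $K=(K(z_i,z_j))$ is a Gram matrix of distinct translates of the periodized Gaussian, so it is positive definite. Put $G=\phi*\ln U$. Then $G'=\sum_jc_jK(\cdot,z_j)$, and therefore

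$$Kc=Dc,\qquad D=\operatorname{diag}\big(G'(z_i)/c_i\big).\tag{5}$$

Move each $z_i$ to $z_i+\varepsilon v_i$, keeping the levels of $\rho$, and put $u_i=c_iv_i$. Differentiating twice at $\varepsilon=0$ and using (5) gives

$$\ddot F=u^{\mathsf T}(K-D)u=-\sum_{i<j}c_ic_j\,k(z_i,z_j)\,(v_j-v_i)^2.\tag{6}$$

The last sum is over all pairs of jumps on the line, counted modulo translation by $P$.

For a vector $u$, let $V(u)$ be its number of cyclic sign changes, with zero entries ignored.

**Lemma 3.** *If the diagonal entries of $D$ are nonnegative, then $K-D$ has at least $V(c)-2$ positive eigenvalues.*

*Proof.* We use the Sturm–Pólya theorem [11], [9]: Gaussian convolution does not increase the number of sign changes per period of a periodic function or measure. For a nonzero input, the same bound holds for the zeros of the convolution counted with multiplicity, because a zero of order $j$ splits into $j$ simple zeros when the variance is slightly reduced.

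Applying this twice shows that, for $u\ne0$, the function $f_u=\sum_ju_jK(\cdot,z_j)$ has at most $V(u)$ zeros per period, counted with multiplicity. By Hurwitz's theorem, adding a small multiple of a periodic entire function does not increase this count.

We first show that $\dim\ker(K-D)\le2$. Otherwise the kernel contains some $u\neq0$ with $u_1=u_2=0$. Choose $V(u)$ indices at which $u$ alternates in sign, and add the adjacent indices $1$ and $2$. Since $f_u(z_i)=D_{ii}u_i$, the function $f_u$ alternates weakly at these $V(u)+2$ points. Adding a small trigonometric polynomial makes the alternation strict and produces too many zeros.

It remains to show that the number $d$ of nonnegative eigenvalues of $K-D$ is at least $V(c)$.

Suppose first that all $D_{ii}>0$. The matrix $B=D^{-1}K$ is self-adjoint and positive definite for the inner product defined by $D$, and it has exactly $d$ eigenvalues in $[1,\infty)$. Choose an orthogonal eigenbasis containing $c$, whose eigenvalue is $1$. There is a vector $u\ne0$ with at most $d$ nonzero entries that is orthogonal to the other $d-1$ basis vectors with eigenvalue at least $1$.

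For a suitable small $\varepsilon$, the vector $u'=u+\varepsilon c$ is not orthogonal to $c$, and $f_{u'}$ has at most $d$ zeros. Since $(Bu')_i=f_{u'}(z_i)/D_{ii}$, induction gives $V(B^ju')\le d$ for all $j\ge1$. These vectors converge to a nonzero multiple of $c$, and $c$ has no zero entry. Hence $V(c)\le d$.

In general, put $c^\varepsilon=c+\varepsilon K^{-1}c$ for small $\varepsilon>0$. This vector has the signs of $c$, and

$$Kc^\varepsilon=(D+\varepsilon I)c=D^\varepsilon c^\varepsilon$$

for a positive diagonal matrix $D^\varepsilon$ that tends to $D$. By the previous argument, $K-D^\varepsilon$ has at least $V(c)$ nonnegative eigenvalues. So does its limit. ∎

### B. Cell Precoders Suffice

**Theorem 1.** *For all $M\ge2$ and $\Delta>0$, the worst-case capacity $C^*$ is the supremum of the rates of cell precoders. Moreover, $F_P\le C^*P$ for all $P$, and $F_P/P\to C^*$.*

*Proof.* Let $w$ maximize $F$ on $\mathcal W_P$. Since $F_P>0$, the analytic function $G$ is not constant, so $G'$ has finitely many zeros per period. By convexity,

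$$F(\tilde w)\ge F(w)-\int_0^PG'\,(\tilde w-w)\,dy\qquad(\tilde w\in\mathcal W_P).\tag{7}$$

If $G'<0$ between consecutive zeros $a$ and $b$, then (7) forces $w$ to be the largest admissible function with its end values:

$$w(y)=\min\{A,\ w(a)+\beta(y-a),\ w(b)+b-y\}.\tag{8}$$

This function is concave. Where $G'>0$, $w$ is likewise the smallest admissible function, which is convex.

Consequently, $w$ is piecewise linear with slopes in $\{-1,0,\beta\}$, and the slope $0$ occurs only where $|w|=A$. The jumps of $w'$ satisfy $c_iG'(z_i)\ge0$, so lemma 3 applies.

A *turn* is a maximal interval, possibly a point, on which $w$ has a local extremum. Each jump belongs to a turn. The jumps are negative at maxima and positive at minima, so there are $V(c)$ turns per period. Call a turn *full* if $|w|=A$ on it, and let $r$ be the number of full turns.

Move the jumps as in (6), and require that the increments of $w$ between consecutive full turns, and over one period, stay unchanged. These are at most $r+1$ linear conditions on $u$. Under them, the perturbed function, with a suitable additive constant, belongs to $\mathcal W_P$ for small $\varepsilon$ of either sign. Hence $K-D$ is negative semidefinite on a subspace of codimension at most $r+1$. Lemma 3 gives $V(c)-2\le r+1$, so at most three turns are not full.

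At each of these turns, prolong the two adjacent segments until they meet at height $\pm A$. This inserts an interval of length at most $M\Delta$. At distance $d$ from the insertions, $U$ changes by at most $2M\bar\Phi(d)$, so $F$ changes by an amount bounded independently of $P$. Every rising segment now has length $\Delta$, and every falling segment has length $2A$. The result is therefore the profile of a cell precoder.

If $R^*$ is the supremum of the rates of cell precoders, we have shown that $F_P\le R^*P+O(1)$. Since $F_{jP}\ge jF_P$ for every positive integer $j$, it follows that $F_P\le R^*P$. Now (3) and lemma 2 give all the claims. ∎

By the proof of lemma 2, a uniform distribution on a long, fine grid is asymptotically the worst interference.

## V. High SNR

By theorem 1, it only remains to choose the gaps. For antipodal signaling, the next theorem covers every SNR $A^2\ge4$, or about $6$ dB and above.

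**Theorem 2.** *If $M\ge2$ and $\Delta\ge4$, then*

$$C^*=\max_{L\ge M\Delta}R(L).$$

*Proof.* By theorem 1 and lemma 1, it suffices to show that $F$ is concave in the gaps when $m$ and $P$ are fixed. By continuity we may assume that all shelves have positive length. We use (6) with each pulse moving rigidly, and write $k_{ij}=k(z_i,z_j)$.

The two jumps at the ends of a shelf have the same sign, and the signs alternate from one shelf to the next. Pairs of equal sign contribute nonpositive terms to (6). Of these, we keep only the pairs that bound a shelf.

For a pair of opposite signs, $v_j-v_i$ is the sum of the growth rates of the $n_{ij}$ shelves between them. Its square is at most $n_{ij}$ times the sum of their squares. It is therefore enough to prove, for each shelf $[z_0,z_1]$, that

$$\sum_{\substack{i\le0,\ j\ge1\\c_ic_j<0}}\frac{n_{ij}\,|c_ic_j|\,k_{ij}}{\beta\,k_{01}}<1.\tag{9}$$

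By reflection, assume that $[z_{-1},z_0]$ is a peak and $[z_1,z_2]$ is a hole. Then

$$(c_{-2},c_{-1},c_0,c_1,c_2,c_3)=(1,\beta,-\beta,-1,1,\beta).$$

The Gaussian kernel has nonnegative $2\times2$ minors. By the Cauchy–Binet formula, so does $k$. Hence

$$\frac{k_{i1}}{k_{01}}\le\frac{k_{i0}}{k_{00}}\quad(i<0),\qquad\frac{k_{0j}}{k_{01}}\le\frac{k_{1j}}{k_{11}}\quad(j>1).\tag{10}$$

A pair in (9) is separated by an odd number of pulses. We consider three cases.

*Case 1: the pairs $(-1,1)$ and $(-2,1)$, separated by one peak.* Put the origin at the center of the peak, and let $\delta=\Delta/2\ge2$. Then

$$U(y)\ge Me^{-y^2/2}\Pr\{|N|\le\delta\}.$$

For $z_i\le-\delta$,

$$\int\phi(y-z_i)\phi(y-\delta)e^{y^2/2}\,dy=\phi(0)e^{\delta z_i}\le\phi(0)e^{-\delta^2}.$$

Since $U\le M$, we also have $k_{00}\ge\phi_2(0)/M$. Thus

$$\frac{k_{i0}}{k_{00}}\le\frac{\sqrt2\,e^{-\delta^2}}{\Pr\{|N|\le\delta\}}<0.0272.$$

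By (10), these two pairs contribute at most $0.0272\,(1+2/\beta)<0.082$ to (9).

*Case 2: the pairs $(0,2)$ and $(0,3)$, separated by one hole.* Put the origin at the center of the hole. Then $\rho\ge1$ on $A\le|y|\le A+\Delta$. Define $p$ and $\mu$ by

$$p=\int_A^{A+\Delta}\phi(x)\,dx,\qquad p\mu=\int_A^{A+\Delta}x\phi(x)\,dx\ge(1-e^{-16})\phi(A).$$

Jensen's inequality gives $U(y)\ge2p\,e^{-y^2/2}\cosh(\mu y)$. For $z_j=A+b$ with $b\ge0$,

$$\phi(y+A)\phi(y-z_j)e^{y^2/2}=\phi(A)^2e^{-Ab-(y-b)^2/2}\le\phi(A)^2.$$

Since $\int dy/\cosh(\mu y)=\pi/\mu$, we obtain

$$k_{1j}\le\frac{\pi\phi(A)}{2(1-e^{-16})}.$$

For the denominator, Jensen's inequality gives

$$k_{11}=\phi_2(0)\,\mathbb E\frac1{U(z_1+N/\sqrt2)}\ge\frac{\phi_2(0)}{\mathbb E\,\rho(z_1+\sqrt{3/2}\,N)}\ge\frac{\phi_2(0)}{0.501M}.$$

The last step holds because $\rho$ vanishes on an interval of length at least $4$ to the right of $z_1$, and $\bar\Phi(4\sqrt{2/3})<0.001$. Hence $k_{1j}/k_{11}\le1.113\,Me^{-A^2/2}$. As $A\ge2\beta$, these two pairs contribute at most

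$$1.113\,(1+2\beta)(1+\beta)e^{-2\beta^2}<0.904.$$

*Case 3: pairs separated by $2n+1\ge3$ pulses.* For each $n$ there are at most $4(2n+2)$ such pairs. They satisfy

$$n_{ij}\le2n+2,\qquad z_j-z_i\ge z_1-z_0+(nM+1)\Delta.$$

For every $y$, the interval $[y-A-1,y+A+1]$ contains a unit interval on which $\rho\ge1$. Hence $U\ge\phi(A+1)\ge\phi(M\Delta/2)$, and

$$k_{ij}\le\frac{\phi_2(z_j-z_i)}{\phi(M\Delta/2)},\qquad k_{01}\ge\frac{\phi_2(z_1-z_0)}M.$$

The total contribution of these pairs is at most

$$\sum_{n\ge1}16(n+1)^2M^2\sqrt{2\pi}\,e^{-2(nM+1)^2}<0.001.$$

The three contributions add up to less than $1$, which proves (9). ∎

The formula shows how fast the noise-free value $\ln M$ is approached.

**Corollary 1.** *For fixed $M$ and $\Delta\to\infty$,*

$$C^*=\ln M-\frac{2\kappa+o(1)}\Delta,\qquad\kappa=-\int_{\mathbb R}\bar\Phi\ln\bar\Phi\,dy\approx0.9032.$$

*Proof.* Let $W_b$ be the Gaussian smoothing of a single peak at the origin together with two shelves of length $b$. Put $\Psi(b)=\int W_b\ln W_b$. Since the holes become long, $LR(L)=\Psi(b)+o(1)$ uniformly in $L=M\Delta+2b$. Also,

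$$\Psi(0)=M\Delta\ln M-2M\kappa+o(1).$$

Because $W_b(\Delta/2+b+y)\le M\bar\Phi(y)$ and $\mathbb E\ln\bar\Phi(N)=-1$,

$$\Psi'(b)=2+2\,\mathbb E\ln W_b(\Delta/2+b+N)\le2\ln M.$$

Thus $R(L)\le\ln M-(2M\kappa+o(1))/L$, with equality at $L=M\Delta$. The bound $R(L)\le(M\Delta/L)\ln M$ shows that a maximizing $L$ is $(1+o(1))M\Delta$. ∎

## VI. Low SNR

At low SNR the pulses are much narrower than the noise, and the estimates of section V no longer apply. We first show that the pulses of a maximizer keep their distance, and then prove concavity for such configurations.

**Theorem 3.** *There is an absolute constant $A_0>0$ such that, for all $M\ge2$ and $0<A\le A_0$,*

$$C^*=\max_{L\ge M\Delta}R(L).$$

*Proof.* All implied constants are absolute. Since $U-1=\phi'*w$, the function $U-1$ and each of its derivatives are $O(A)$, and

$$F(w)=\big(\tfrac12+O(A)\big)\int_0^P(\phi'*w)^2\,dy.\tag{11}$$

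Put $\lambda=\sqrt\pi\,C^*/A^2$. Parseval's identity and the inequality $\omega^2e^{-\omega^2}\le1/e$ give

$$\frac\lambda2\le\frac{\sqrt\pi}{4e}+O(A)<0.164\tag{12}$$

for small $A$.

*Step 1: a first lower bound on the gaps.* Let $w$ be a maximizer with $P\ge10$. Let $\mathcal I$ be an interval of length $\eta\le1$, and let $A\le\eta/8$.

Consider the largest and smallest admissible modifications of $w$ on $\mathcal I$. They equal $A$ and $-A$, respectively, except within $2A$ of its ends. So one of them, say $\tilde w$, has

$$\nu:=\int_{\mathcal I}|\tilde w-w|\ge A\eta/2.$$

The difference $\tilde w-w$ has constant sign. Hence $|\phi'*(\tilde w-w)|$ is at least a constant times $\nu$ at distances between $1$ and $2$ from $\mathcal I$. By the strong convexity of $x\ln x$ on $(0,2]$, inequality (7) improves to

$$0\ge F(\tilde w)-F(w)\ge-\nu\max_{\mathcal I}|G'|+\alpha\nu^2$$

for an absolute constant $\alpha>0$. Therefore $\max_{\mathcal I}|G'|\ge\alpha A\eta/2$.

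On the other hand, $G'''=O(A)$. If $\mathcal I$ contained two zeros of $G'$, counted with multiplicity, then $\max_{\mathcal I}|G'|=O(A\eta^2)$. Fix $\eta$ small enough to exclude this. The zeros of $G'$ are then simple and more than $\eta$ apart. By (8) and its counterpart, $w$ is the profile of a cell precoder with one pulse at each zero. Its gaps are at least $\eta/2$.

*Step 2: the choice of period.* Call $P\ge1/A$ *good* if

$$F_{P+\varepsilon}\le F_P+C^*\varepsilon+A^3\qquad\text{for all }|\varepsilon|\le1.$$

There are arbitrarily large good periods. Indeed, $F_P-C^*P$ is nonpositive and $o(P)$, by theorem 1. If no large period were good, we could start from a large $P$ and make $\lfloor P/2\rfloor$ moves of length at most $1$, each increasing this quantity by $A^3$. It would then become positive.

*Step 3: for small $A$ and good $P$, every gap of a maximizer is at least $2.2$.* Suppose not, and take a sequence of counterexamples with $A\to0$. Translate and relabel the pulses so that $a_0=0$ and $[a_0,a_1]$ is a smallest gap. Pass to a subsequence along which $\lambda$ and every $a_i$ converge, discarding points that escape to infinity. We keep the same notation for the limits. Then $a_1=\ell\in[\eta/2,2.2]$, and all gaps are at least $\ell$.

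Move $a_i$ to $a_i+\varepsilon v_i$, with $|\varepsilon|$ small, in one of two ways:

- $v$ is supported on $\{0,1\}$;
- $v_i=\mathbf 1\{i\ge1\}$, which before the limit lengthens one gap, and hence the period, by $\varepsilon$.

Along the sequence, $(U-1)/(2A)$ converges locally, up to sign, to $\sum_i(-1)^i\phi(y-a_i)$. Away from the modified gap, either move only translates $U$, up to Gaussian tails. So the cubic remainder of $U\ln U$ changes by $O(A^3)$. With $g(x)=e^{-x^2/4}$, the change in $\sqrt\pi F/A^2$ therefore converges to

$$\mathcal E(\varepsilon)=2\sum_{i<j}(-1)^{j-i}\Big[g\big(a_j-a_i+\varepsilon(v_j-v_i)\big)-g(a_j-a_i)\Big].$$

For the first move, maximality gives $\mathcal E(\varepsilon)\le0$. For the second, goodness gives $\mathcal E(\varepsilon)\le\lambda\varepsilon$.

Consider the first move, and let $H(y)=\sum_i(-1)^ig'(y-a_i)$. The condition $\mathcal E'(0)=0$ gives $H(0)=H(\ell)=0$. With $(v_0,v_1)=(-1,1)$, the condition $\mathcal E''(0)\le0$ gives

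$$H'(\ell)-H'(0)\ge1-2g''(\ell).$$

An alternating sum of values, at increasing points, of a function vanishing at infinity is at most half its total variation in absolute value. The function $g'''+g'=\frac18(2x-x^3)g$ has its extrema at $\pm(\sqrt3\pm1)$, and its total variation is less than $1.624$. Hence $|H''+H|\le0.812$. Integration by parts gives

$$\big(H'(\ell)-H'(0)\big)\cos\tfrac\ell2=\int_0^\ell(H''+H)\cos\big(y-\tfrac\ell2\big)\,dy\le1.624\sin\tfrac\ell2.$$

Thus $1-2g''(\ell)\le1.624\tan(\ell/2)$. For $\ell\le\sqrt6/2$, the left side exceeds $1.17$ and the right side is below $1.15$. So $\ell>\sqrt6/2$.

For the second move, put $d_{ij}=a_{1+j}-a_{-i}$ for $i,j\ge0$, and $q(x)=-g'(x)=\frac x2g(x)$. The conditions $\mathcal E''(0)\le0$ and $\mathcal E'(0)=\lambda$ read

$$\sum_{i,j\ge0}(-1)^{i+j}g''(d_{ij})\ge0,\qquad\sum_{i,j\ge0}(-1)^{i+j}q(d_{ij})=\frac\lambda2.\tag{13}$$

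Both $q$ and $g''=\frac14(x^2-2)g$ are positive, decreasing and log-concave on $[\sqrt6,\infty)$. If $i+j\ge1$, then $d_{ij}\ge2\ell>\sqrt6$, and raising an index adds at least $\ell$ to $d_{ij}$. Raising an index therefore multiplies the size of a term in either sum by at most

$$\tau=\frac{g''(3\ell)}{g''(2\ell)}=\frac{9\ell^2-2}{4\ell^2-2}\,e^{-5\ell^2/4}<0.45.$$

Group the terms by $i+j$. From $i+j=1$ on, the size of the next group is at most $2\tau<1$ times that of the current one. So (13) implies

$$g''(\ell)\ge(1-2\tau)\big(g''(d_{10})+g''(d_{01})\big),\tag{14}$$

$$\lambda/2\ge q(\ell)-q(d_{10})-q(d_{01}).\tag{15}$$

By (14), $\ell\ge\sqrt2$, and hence $\tau<0.22$. Two cases remain.

If $\sqrt2\le\ell\le1.7$, we use the inequality $q\le g''$ on $[2\sqrt2,\infty)$. Then (14) and (15) give

$$\lambda/2\ge q(1.7)-g''(1.7)/0.56>0.21.$$

If $1.7\le\ell\le2.2$, then (15) gives

$$\lambda/2\ge q(\ell)-2q(2\ell)=q(\ell)\big(1-4e^{-3\ell^2/4}\big)\ge0.54\,q(2.2)>0.17.$$

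Both cases contradict (12).

*Step 4: concavity when all gaps are at least $2.2$.* Write $U=1+2A\sum_i(-1)^ip_i$, where $p_i(y)$ is the average of $\phi(y-a)$ over the points $a$ of the $i$th pulse. Combining the two jumps of each pulse in (6) gives

$$\ddot F=4A^2\sum_{i<j}(-1)^{j-i}J_{ij}(v_j-v_i)^2,\qquad J_{ij}=-\int\frac{p_i'p_j'}U\,dy.$$

For $d\ge2$, the function $-\phi'(y)\phi'(y-d)$ has integral $\phi_2''(d)$. Its absolute value has integral at most $\frac14(d^2+2)\phi_2(d)\le3\phi_2''(d)$. Since pulses have length at most $2A$, it follows uniformly that

$$J_{ij}=(1+O(A))\,\phi_2''\big(a_j-a_i+O(A)\big)>0.$$

Discard the nonpositive terms with $j-i=3,5,\dots$, and apply the Cauchy–Schwarz inequality to the terms with $j-i=2n$, as in section V. Each gap lies between $2n$ such pairs. By the log-concavity of $g''$ on $(\sqrt2,\infty)$, the ratio of the positive to the negative coefficient of any gap is at most

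$$\sum_{n\ge1}4n^2\,\frac{g''(4.4n)}{g''(2.2)}+o(1)<0.65+o(1)\qquad(A\to0).$$

So $F$ is concave on this set of gaps when $A$ is small.

Lemma 1 and step 3 now give $F_P/P\le\max_LR(L)$ for every good $P$. Letting $P\to\infty$ and using theorem 1 completes the proof. ∎

**Corollary 2.** *As $A\to0$, uniformly in $M$,*

$$C^*=(\gamma+o(1))\frac{A^2}2,\qquad\gamma=\frac8{\pi^2}\max_{\omega>0}\ \omega^2\sum_{n=1,3,5,\dots}e^{-n^2\omega^2}\approx0.2983.$$

*Proof.* For equal cells, compare $w$ with the square wave of amplitude $A$ and period $L$ that jumps at the pulse centers. The difference has mean zero on each pulse and vanishes elsewhere, so it has a primitive that is $O(A^2)$. Replacing $w$ by the square wave therefore changes $\phi'*w$ by $O(A^2)$, uniformly in $L$. Now apply (11) and Parseval's identity with $\omega=2\pi/L$. The constraint $L\ge M\Delta$ disappears in the limit, since $M\Delta\le4A$. ∎

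Without interference the capacity is $(1+o(1))A^2/2$, so the low-SNR loss is $10\log_{10}(1/\gamma)\approx5.25$ dB. The maximum defining $\gamma$ is attained near $\omega=1$. The best cell length at low SNR is thus about $2\pi$ noise standard deviations, however small the constellation is.

## VII. Conclusion

We studied the rate that equally spaced $M$-ary signaling guarantees over the AWGN channel against every causally known discrete interference. At every SNR, this rate is the supremum of the rates of cell precoders. It equals $\max_{L\ge M\Delta}R(L)$, with $R$ given by (4), when $\Delta\ge4\sigma$ and when $A\le A_0\sigma$. In these ranges, one precoder with equal cells achieves the worst-case capacity for all interference distributions, and its period is strictly longer than that of the modulo precoder.

The constant $A_0$ comes from a compactness argument, and we have not computed it. We expect equal cells to be optimal between the two ranges as well, but there we have proved only the reduction in theorem 1.
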